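# Deterministic MDPs with Adversarial Rewards: A Short Proof of the Bandit Regret Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit online learning in a deterministic Markov decision process with adversarial rewards and bandit feedback. Arora, Dekel and Tewari showed that an efficient algorithm attains regret $O(T^{3/4}\sqrt{\log T})$ in this setting, and Dekel and Hazan improved the exponent to $2/3$. Both results go through bandit linear optimization. We give a short, self-contained proof that uses no bandit algorithm and no importance weights. A single inequality yields the first bound, with a smaller constant and no logarithm, as well as a regret of $O(T^{2/3})$.

## 1 INTRODUCTION

An agent that has a state and receives bandit feedback faces two obstacles. It cannot change its behavior instantly, because it must first travel to the right state. It also sees only the rewards on its own path, so what it learns depends on what it has already decided.

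We study these obstacles in a *deterministic Markov decision process* (DMDP) with known dynamics. There is a set $\mathcal S$ of $n$ states and a finite set $\mathcal A$ of actions. Before play begins, an adversary fixes reward functions $r_1,r_2,\ldots$ from $\mathcal S\times\mathcal A$ to $[0,1]$. On round $t$ the agent is in state $s_t$, takes an action $a_t$, and observes only $r_t(s_t,a_t)$. Its *regret* against a deterministic policy $\pi$ with trajectory $(s_t^\pi,a_t^\pi)$ is

$$\mathrm{Reg}_T(\pi)=\sum_{t=1}^T r_t(s_t^\pi,a_t^\pi)-\mathbb E\left[\sum_{t=1}^T r_t(s_t,a_t)\right].$$

The main theorem of Arora et al. (2012a, Thm. 2) holds under the connectivity assumptions recalled in Sec. 2. It provides an efficient algorithm such that, for every policy $\pi$ whose trajectory ends in a cycle of length at most $L$,

$$\mathrm{Reg}_T(\pi)\le C\,T^{3/4}\sqrt{\log T}+o(T^{3/4}),\qquad C=4L^2(n|\mathcal A|)^{3/2}+\sqrt{7nL\log(nL)}.\tag{1}$$

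Our contribution is an elementary proof of this guarantee (Theorem 2), with the same assumptions, feedback and competitors, and with polynomial running time. We do not reanalyze their algorithm, MarcoPolo. We replace it with a simpler one, which we call *Scout*.

The idea is that an agent who knows the dynamics can inspect any one reward $r_t(s,a)$ by a detour of constant length. Scout makes one uniformly random detour per episode and *ignores every other reward that it sees*. The rest of the time, it follows the cycle that looks best on a randomly initialized table of the inspected values. Its data are then independent of that initialization, so the most basic full-information argument applies unchanged.

### 1.1 RELATED WORK

Arora et al. (2012a) run the bandit linear optimization algorithm of Abernethy et al. (2008), which is based on self-concordant barriers, over a flow polytope. They round its iterates by Carathéodory decomposition, and use EXP3 (Auer et al., 2002) to choose among copies of this procedure. We need none of these components. We do keep three of their ideas: replacing policies by closed walks, indexing rewards by phase, and locking into phase along a path of prescribed length.

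Dekel and Hazan (2013) obtain the rate $T^{2/3}$ efficiently and without Assumption 1 below, again by way of bandit linear optimization. Dekel et al. (2014) show that this rate is optimal up to logarithmic factors. For stochastic dynamics with a state in which the agent can wait, Dai et al. (2022) obtain $\tilde O(T^{2/3})$ in exponential time. They also obtain $\tilde O(T^{5/6})$ with a planning oracle, using Follow the Perturbed Leader (FPL).

Our ingredients are known. Theorem 1 and its proof are Kalai and Vempala's (2005) analysis of FPL, a method that goes back to Hannan (1957). Chandrasekaran and Tewari (2021), whose algorithm is the closest to ours, run FPL over all the cycles of a DMDP under full information. Feeding a full-information learner with samples taken at random times within blocks is a device of Awerbuch and Kleinberg (2004); see also Blum and Mansour (2007). Arora et al. (2012b) use blocks to amortize the cost of switching. What we add is the observation that one detour per block suffices for bandit DMDPs, and the short proof that results.

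## 2 PRELIMINARIES

Let $f:\mathcal S\times\mathcal A\to\mathcal S$ be the transition function and let $s_1$ be the initial state. A deterministic policy $\pi:\mathcal S\to\mathcal A$ repeats a state by round $n+1$ and is periodic from then on. Let $\Pi_{\le L}$ be the set of policies whose period is at most $L$, which we take to be nonempty. With $L=n$ it contains all deterministic policies.

The DMDP is assumed to be *weakly communicating*: there is a closed, strongly connected set of states $\mathcal K$ that contains every cycle of the transition graph. In particular, any $n$ actions lead into $\mathcal K$. We write $\mathcal E=\mathcal K\times\mathcal A$. Like Arora et al. (2012a), we make one further assumption.

**Assumption 1.** *There is an integer $d$ such that, for all $s,s'\in\mathcal K$, some sequence of exactly $d$ actions leads from $s$ to $s'$.*

They state this for $s\ne s'$, although their lock-in step also uses the case $s=s'$. Appendix A treats the literal wording, and also removes the assumption for communicating DMDPs.

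Set $D=n+d$. By taking $n$ arbitrary actions and then using Assumption 1, *the agent can move from any state to any state of $\mathcal K$ in exactly $D$ rounds*. The required paths can be precomputed by dynamic programming.

A *cycle* $c$ consists of a length $k\le L$ and a $k$-periodic sequence $(c(t))_{t\in\mathbb Z}$ in $\mathcal E$, such that $f(c(t))$ is the state of $c(t+1)$. It need not be simple. Since it is indexed by the global clock, it carries its own phase. The trajectory of any $\pi\in\Pi_{\le L}$ agrees with some cycle on all rounds $t>n$.

## 3 SOLUTION FOR FULL INFORMATION

We begin with a game that has no travel and no hidden rewards. A *table* $x$ has a real entry $x_{(k,i,e)}$ for each length $1\le k\le L$, phase $0\le i<k$, and pair $e\in\mathcal E$. The *score* of a cycle $c$ of length $k$ is

$$\langle x,c\rangle=\sum_{i=0}^{k-1}x_{(k,i,c(i))}.$$

Let $\mathrm{lead}(x)$ be a cycle of highest score, with ties broken by a fixed rule.

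To compute it, fix $k$ and a state $\bar s\in\mathcal K$. Set $V_k(\bar s)=0$ and $V_k(s)=-\infty$ for $s\neq\bar s$, and let

$$V_i(s)=\max_{a\in\mathcal A}\big\{x_{(k,i,(s,a))}+V_{i+1}(f(s,a))\big\},\qquad i=k-1,\ldots,0.$$

Then $V_0(\bar s)$ is the highest score of a cycle of length $k$ that is in state $\bar s$ at time $0$. Trying every $(k,\bar s)$ finds $\mathrm{lead}(x)$ with $O(L^2n^2|\mathcal A|)$ additions and comparisons.

In the game, tables $g_1,\ldots,g_J$ are revealed one at a time, and a cycle must be chosen before each. It is enough to follow the leader, starting from a random table.

**Theorem 1** (Kalai and Vempala, 2005)**.** *Let $g_1,\ldots,g_J$ be fixed nonnegative tables with $\|g_j\|_1\le L$ and $\langle g_j,c\rangle\le1$ for every cycle $c$. Let $x_1$ have independent entries, uniform on $[0,\sqrt J]$. Set $x_{j+1}=x_j+g_j$ and $c_j=\mathrm{lead}(x_j)$. Then every cycle $c^\star$ satisfies*

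$$\mathbb E\left[\sum_{j=1}^J\big(\langle g_j,c^\star\rangle-\langle g_j,c_j\rangle\big)\right]\le 2L\sqrt J.$$

*Proof.* Since $c_j$ is the leader of $x_j$,

$$\langle x_{j+1},c_{j+1}\rangle=\langle x_j,c_{j+1}\rangle+\langle g_j,c_{j+1}\rangle\le\langle x_j,c_j\rangle+\langle g_j,c_{j+1}\rangle.$$

Summing over $j$, and using $x_1\ge0$ and $\langle x_1,c_1\rangle\le L\sqrt J$, gives

$$\sum_{j=1}^J\langle g_j,c^\star\rangle\le\langle x_{J+1},c^\star\rangle\le\langle x_{J+1},c_{J+1}\rangle\le L\sqrt J+\sum_{j=1}^J\langle g_j,c_{j+1}\rangle.\tag{2}$$

The tables $x_j$ and $x_{j+1}$ are uniform on two cubes of side $\sqrt J$ that differ by the shift $g_j$. Their densities agree on the intersection. By a union bound over the entries, $x_{j+1}$ falls outside the intersection with probability at most $\|g_j\|_1/\sqrt J$. The function $x\mapsto\langle g_j,\mathrm{lead}(x)\rangle$ takes values in $[0,1]$, so

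$$\mathbb E\langle g_j,c_{j+1}\rangle\le\mathbb E\langle g_j,c_j\rangle+L/\sqrt J.$$

Substituting this into the expectation of Eq. (2) completes the proof. $\square$

## 4 SOLUTION TO THE BANDIT PROBLEM

Choose positive integers $J$ and $\tau$ with $J\tau\ge T$. Scout divides time into $J$ episodes of $D+\tau$ rounds. The last $\tau$ rounds of episode $j$ form its *window* $W_j$. Play really stops after round $T$, but we set $r_t=0$ for $t>T$ and imagine that all $J$ episodes are completed. This does not change the regret.

At the start of episode $j$, Scout computes the leader $c_j$ of its table and draws a *probe* $(t_j,e_j)$ uniformly from $W_j\times\mathcal E$. It follows $c_j$ during the window, except for a detour that lets it play the pair $e_j$ on round $t_j$.

---

**Algorithm 1**: Scout

**input:** number of episodes $J$, window length $\tau$
**initialize:** table $x_1$ with independent entries, uniform on $[0,\sqrt J]$
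**for** $j=1,\ldots,J$

1. Set $c_j\leftarrow\mathrm{lead}(x_j)$.
2. Draw $(t_j,e_j)$ uniformly from $W_j\times\mathcal E$, independently of all other draws.
3. Play $e_j$ on round $t_j$, and play $c_j(t)$ on each round $t\in W_j$ with $|t-t_j|>D$. Use the other rounds of the episode to travel.
4. Let $g_j$ be the table with the observed value $r_{t_j}(e_j)$ in the $L$ entries $(k,\ t_j\bmod k,\ e_j)$, $k=1,\ldots,L$, and zeros elsewhere. Set $x_{j+1}\leftarrow x_j+g_j$.

---

Step 3 can always be carried out. It prescribes at most three walks in $\mathcal K$: a stretch of $c_j$, the probe, and another stretch of $c_j$. Each is immediately preceded by $D$ free rounds of the same episode, which suffice to reach its first state. Apart from following precomputed paths, the main work is one call to $\mathrm{lead}$ per episode, so Scout runs in polynomial time.

**Theorem 2.** *Consider a weakly communicating DMDP that satisfies Assumption 1. Whenever $J\tau\ge T$, for every reward sequence and every $\pi\in\Pi_{\le L}$, Scout satisfies*

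$$\mathrm{Reg}_T(\pi)\le 2Ln|\mathcal A|\,\tau\sqrt J+(3D+1)J.\tag{3}$$

*In particular, $J=\tau=\lceil\sqrt T\rceil$ gives*

$$\mathrm{Reg}_T(\pi)\le 2Ln|\mathcal A|\,T^{3/4}+O(\sqrt T),$$

*which implies Eq. (1). The choice $J=\lceil T^{2/3}\rceil$, $\tau=\lceil T^{1/3}\rceil$ gives*

$$\mathrm{Reg}_T(\pi)\le\big(2Ln|\mathcal A|+3D+1\big)T^{2/3}+O(T^{1/3}).$$

*Proof.* Let $R_j(c)=\sum_{t\in W_j}r_t(c(t))$ be the reward of cycle $c$ in window $j$. Let $c^\star$ be a cycle that agrees with $\pi$ after round $n$, and hence on every window. In episode $j$, the policy earns at most $R_j(c^\star)+D$ and Scout earns at least $R_j(c_j)-(2D+1)$. Therefore

$$\mathrm{Reg}_T(\pi)\le\mathbb E\left[\sum_{j=1}^J\big(R_j(c^\star)-R_j(c_j)\big)\right]+(3D+1)J.\tag{4}$$

The score $\langle g_j,c\rangle$ equals $r_{t_j}(e_j)$ if $c(t_j)=e_j$, and is zero otherwise. Averaging over the $|\mathcal E|\tau$ possible probes gives, for every fixed cycle $c$,

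$$R_j(c)=|\mathcal E|\tau\cdot\mathbb E\langle g_j,c\rangle.$$

The cycle $c_j$ is determined by $x_1$ and the earlier probes, so it is independent of probe $j$. It follows that

$$\mathbb E\left[\sum_{j=1}^J\big(R_j(c^\star)-R_j(c_j)\big)\right]=|\mathcal E|\tau\cdot\mathbb E\left[\sum_{j=1}^J\big(\langle g_j,c^\star\rangle-\langle g_j,c_j\rangle\big)\right].\tag{5}$$

Now condition on all the probes. Since the rewards were chosen in advance, this fixes $g_1,\ldots,g_J$, and it leaves the distribution of $x_1$ unchanged. Each $g_j$ is nonnegative, with $\|g_j\|_1\le L$ and all scores at most $1$. By Theorem 1, the right-hand side of Eq. (5) is at most $|\mathcal E|\tau\cdot2L\sqrt J$. Together with Eq. (4) and $|\mathcal E|\le n|\mathcal A|$, this proves Eq. (3).

The two special cases follow by substitution, and the first implies Eq. (1) because $2Ln|\mathcal A|\le C$. $\square$

## 5 DISCUSSION

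We derived the guarantee of Arora et al. (2012a), and the $T^{2/3}$ rate of Dekel and Hazan (2013), from a telescoping sum, the overlap of two cubes, and an average over one random probe. Separating exploration from exploitation is usually wasteful in bandit problems, since it leads to regret $T^{2/3}$ where $\sqrt T$ is possible. In a DMDP the cost of travel already forces the exponent $2/3$, so the simple method loses nothing in the exponent.

Two questions remain. Scout discards almost all of its feedback, and we have not optimized its dependence on $n$, $|\mathcal A|$ and $L$. Does an equally short argument give the best dependence? The detour also relies on reaching a given state at a given time with certainty. What should replace it under stochastic dynamics?

## A DISPENSING WITH ASSUMPTION 1

Let $\mathcal S_t$ be the set of states that some action sequence from $s_1$ reaches on round $t$. These sets are computed by $\mathcal S_{t+1}=f(\mathcal S_t\times\mathcal A)$. Call an integer $D\ge n$ a *recovery time* if, for every $t$, each state of $\mathcal S_t$ leads to each state of $\mathcal S_{t+D}$ in exactly $D$ steps.

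**Lemma 3.** *Suppose that a weakly communicating DMDP has recovery time $D$. Modify Scout so that, on each round $t$, it skips a prescribed pair whose state is outside $\mathcal S_t$, and records $0$ for a skipped probe. Then Theorem 2 holds with this $D$, without Assumption 1.*

*Proof.* Set $r_t(s,a)=0$ whenever $s\notin\mathcal S_t$. No trajectory collects these rewards, so the regret is unchanged. A skipped pair now has reward $0$, so skipping loses nothing and every recorded value is correct.

If a walk is in $\mathcal S_t$ on round $t$, then it is in $\mathcal S_{t+1}$ on round $t+1$. Skipping therefore removes an initial segment of each prescribed walk. If the remainder starts on round $u$, it is still preceded by $D$ free rounds. The agent is in $\mathcal S_{u-D}$ on round $u-D$, so it can arrive on time. The proof of Theorem 2 now applies verbatim. $\square$

**Communicating DMDPs.** We use two standard facts about a strongly connected digraph with at most $n$ vertices (Brualdi and Ryser, 1991, Ch. 3).

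- If its period is $p$, the vertices split into $p$ classes that every walk visits in cyclic order. The graph of $p$-step walks on each class is strongly connected and aperiodic.
- If it is aperiodic, any two vertices are joined by walks of every length at least $(n-1)^2+1$. This is Wielandt's bound.

When $\mathcal K=\mathcal S$, take $D=pn^2\le n^3$. The sets $\mathcal S_t$ and $\mathcal S_{t+D}$ lie in the same class, so $D$ is a recovery time. Thus Scout attains Eq. (1), and regret $O(T^{2/3})$, in every communicating DMDP.

**Assumption 1 for distinct states only.** If $|\mathcal K|\ge3$, passing through an intermediate state other than $s$ and $s'$ gives our form of the assumption with $2d$ in place of $d$. If $|\mathcal K|\le2$ and there is a self-loop, our form holds with $d=2$. In the remaining case, $\mathcal K$ consists of two states that every action swaps, and there are two possibilities.

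- If $\mathcal S_{n+1}$ is a single state, then so is every later $\mathcal S_t$. Hence $D=n$ is a recovery time and Lemma 3 applies.
- Otherwise two policies occupy opposite states on every round after $n$. The adversary can pick one of them at random and, starting on round $n+1$, reward only its state. The agent's phase is fixed before it sees a nonzero reward, so every algorithm has worst-case regret at least $(T-n)/2$. Such a DMDP is not communicating, and it lies outside the analysis of Arora et al. (2012a).

Under the literal wording, Scout therefore attains Eq. (1) whenever sublinear regret is possible at all.
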